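# Necessary and sufficient conditions for Berry–Esseen bounds for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a U-statistic of any degree, built from i.i.d. observations and a fixed measurable kernel. No integrability is assumed. Let $\pi_n$ be the probability that the terms containing some single observation contribute more than a fixed constant to the root-$n$ scaled statistic. For $0<r<1/2$, the Kolmogorov distance to the nearest normal law is shown to be $O(n^{-r})$ if and only if the statistic is non-degenerate and $\pi_n=O(n^{-r})$. The Berry–Esseen rate $r=1/2$ holds if and only if, in addition, a truncated skewness stays bounded. This extra condition disappears when the normal law is corrected for skewness. For the corrected law and $1/2<r<1$, the two conditions remain necessary, and they are sufficient under Cramér's condition on the linear part.

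*Key words and phrases:* U-statistics, Berry–Esseen bound, converse theorem, Edgeworth expansion, truncation.

*A.M.S. classification:* 60F05, 62E20.

## 1 Introduction and results

Throughout, $X,X_1,X_2,\dots$ are independent observations with a common law $\nu$ on a measurable space $(\mathcal X,\mathcal B)$, and $d\ge2$ is an integer. A *kernel* is a symmetric measurable function $H:\mathcal X^d\to\mathbb R$. For $n\ge d$ it defines the U-statistic

$$U_n=U_n(H)=\binom nd^{-1}\sum_{|A|=d}H(X_A),$$

where $A\subset\{1,\dots,n\}$ and $X_A=(X_i)_{i\in A}$. Neither $H$ nor $\nu$ depends on $n$, and no moment of $H$ is assumed finite. We call $H$ *non-degenerate* if there are no numbers $a_n$ such that $\sqrt n\,(U_n-a_n)\to0$ in probability.

Let $\Phi$ be the standard normal distribution function and let $G_\kappa=\Phi-\frac\kappa6\Phi'''$. The errors of the best normal and the best corrected normal approximation are

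$$\Delta_n=\inf_{a\in\mathbb R,\,b>0}\ \sup_x|\mathbb P(U_n\le a+bx)-\Phi(x)|,\qquad 
\Gamma_n=\inf_{a,\kappa\in\mathbb R,\,b>0}\ \sup_x|\mathbb P(U_n\le a+bx)-G_\kappa(x)|.$$

For $d=2$, Alberink and Bentkus (2001) bounded $\Gamma_n$ by a constant times the sum of the Lyapunov ratio of the linear part and the relative variance of the quadratic part. In their Example 8, a truncation adapted to the kernel gives $\Delta_n=O(n^{-1/2})$ although the general moment conditions for this rate may fail. This raises the question of which kernels have a given rate.

The answer involves the averages of $H$ over the tuples containing one observation. Put

$$U_{n,j}=\binom{n-1}{d-1}^{-1}\sum_{|A|=d,\ A\ni j}H(X_A),\qquad 
\pi_n(\lambda)=\mathbb P\Big(\max_{j\le n}|U_{n,j}|>\lambda\sqrt n\Big),\qquad \pi_n=\pi_n(1).$$

The terms containing $X_j$ contribute $d\,U_{n,j}/\sqrt n$ to $\sqrt n\,U_n$. Thus $\pi_n$ is the probability that some observation is not negligible.

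We also need a condition stated in terms of the kernel. The Hoeffding components of an integrable kernel $K$ are

$$K^{[k]}(x_1,\dots,x_k)=\int K\ d(\delta_{x_1}-\nu)\cdots d(\delta_{x_k}-\nu)\,d\nu^{d-k},\qquad 0\le k\le d.$$

For bounded $K$ write $s_K=\|K^{[1]}\|_2$ and

$$\Lambda_n(K)=n^{-1}\|K^{[1]}\|_4^4+\sum_{k=2}^dn^{1-k}\|K^{[k]}\|_2^2 .$$

If $s_K>0$, define the skewness coefficient

$$\mu(K)=s_K^{-3}\Big(\mathbb E\,K^{[1]}(X)^3+3(d-1)\,\mathbb E\,K^{[1]}(X_1)K^{[1]}(X_2)K^{[2]}(X_1,X_2)\Big).$$

A *truncation* of $H$ is a bounded kernel $K$, together with symmetric measurable sets $\mathcal C_k\subset\mathcal X^k$, $1\le k\le d$, of *exceptional tuples*, such that $K(x)=H(x)$ whenever $x$ has no exceptional subtuple. Its *cost at $n$* is $\sum_kn^k\nu^k(\mathcal C_k)$, which bounds the expected number of exceptional tuples in the sample. Truncations $H_n$, given for all large $n$, have *rate $r$* if

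$$\text{the cost of }H_n\text{ at }n\text{ is }O(n^{-r}),\qquad \Lambda_n(H_n)=O(n^{-r}),\qquad \mathbb E\,H_n=O(1).$$

**Theorem 1.** *Let $H$ be any kernel and let $0<r<1$.*

*(i) If $\Gamma_n=O(n^{-r})$, then $H$ is non-degenerate and $\pi_n=O(n^{-r})$.*

*(ii) We have $\pi_n=O(n^{-r})$ if and only if $H$ has truncations of rate $r$. In this case $\pi_n(\lambda)=O(n^{-r})$ for every $\lambda>0$, and there are a number $\theta$ and a function $g$, with $\mathbb E\,g(X)=0$ and $s^2:=\mathbb E\,g(X)^2<\infty$, such that*

$$\frac{\sqrt n}{d}\,(U_n-\theta)-\frac1{\sqrt n}\sum_{j=1}^ng(X_j)\to0\quad\text{in probability}.\tag{1}$$

*Hence $H$ is then non-degenerate exactly when $s>0$. If also $\mathbb E|H|<\infty$, then $\theta=\mathbb E\,H$ and $g=H^{[1]}$.*

*(iii) Let $H$ be non-degenerate and $\pi_n=O(n^{-r})$. If $r>1/2$, assume also Cramér's condition*

$$\limsup_{|t|\to\infty}|\mathbb E\,e^{itg(X)}|<1.\tag{2}$$

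*Put $T_n=\sqrt n\,(U_n-\theta)/(ds)$. Then, for any truncations $H_n$ of rate $r$,*

$$\sup_x|\mathbb P(T_n\le x)-G_{\kappa_n}(x)|=O(n^{-r}),\qquad\text{where }\ \kappa_n=\mu(H_n)/\sqrt n.\tag{3}$$

In particular, for every kernel and $0<r\le1/2$,

$$\Gamma_n=O(n^{-r})\iff H\text{ is non-degenerate and }\pi_n=O(n^{-r}).$$

For the normal law itself we obtain the following criterion.

**Corollary 2.** *Let $H$ be any kernel.*

*(a) For $0<r<1/2$, we have $\Delta_n=O(n^{-r})$ if and only if $H$ is non-degenerate and $\pi_n=O(n^{-r})$.*

*(b) We have $\Delta_n=O(n^{-1/2})$ if and only if $H$ is non-degenerate, $\pi_n=O(n^{-1/2})$, and $\mu(H_n)=O(1)$ for one, or equivalently every, sequence of truncations of rate $1/2$. Under the first two conditions,*

$$\Delta_n+n^{-1/2}\ \asymp\ n^{-1/2}\big(1+|\mu(H_n)|\big)\ \asymp\ \big|\mathbb P(U_n\le\theta)-\tfrac12\big|+n^{-1/2}.\tag{4}$$

*Whenever one of these rates holds, it is attained by the centering and norming of $T_n$.*

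Beyond $r=1/2$ the theorem describes the remainder of the one-term Edgeworth expansion.

**Corollary 3.** *Let $1/2<r<1$. Assume that (1) holds with a centered $g$ satisfying $0<s<\infty$ and (2). Then $\pi_n=O(n^{-r})$ if and only if there is a constant $\mu$ such that*

$$\sup_x\Big|\mathbb P(T_n\le x)-\Phi(x)+\frac{\mu}{6\sqrt n}\,\Phi'''(x)\Big|=O(n^{-r}).$$

In degree two, one explicit truncation serves all kernels. Put $Y_x=n^{-3/2}H(x,X)$ and

$$B_n=\big\{x:\ n\,\mathbb E\min(1,Y_x^2)+n\,\big|\mathbb E\,Y_x\mathbb I\{|Y_x|\le1\}\big|>1\big\},$$

$$q_n=n\,\mathbb P(X\in B_n)+n^2\,\mathbb P\big(|H(X_1,X_2)|>n^{3/2},\ X_1\notin B_n,\ X_2\notin B_n\big).$$

**Corollary 4.** *Let $d=2$ and $0<r<1$. Then $\pi_n=O(n^{-r})$ if and only if $q_n=O(n^{-r})$. In this case the kernels*

$$H_n(x,y)=H(x,y)\,\mathbb I\{|H(x,y)|\le n^{3/2},\ x\notin B_n,\ y\notin B_n\}$$

*are truncations of rate $r$.*

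Section 3 applies these results. It gives the exact conditions for the example of Alberink and Bentkus, and a U-statistic that has the Berry–Esseen rate although its linear part does not. It also shows that for $d\ge3$ the rate can hold with $\mathbb E|H|=\infty$.

For sums of i.i.d. variables, necessary and sufficient conditions for a given rate are due to Ibragimov (1966, 1967); see also Hall (1982). For U-statistics, the limit theorem of Hoeffding (1948) was followed by a long series of sufficient conditions for the Berry–Esseen rate. In degree two, Callaert and Janssen (1978) required $\mathbb E|H|^3<\infty$. Korolyuk and Borovskikh (1985) and Friedrich (1989) reduced this to a third moment of $H^{[1]}$ and a moment of order $5/3$ of $H^{[2]}$. Bentkus, Götze and Zitikis (1994) showed that the exponent $5/3$ cannot be lowered in a general bound. The bound of Alberink and Bentkus was extended to every degree by Bentkus, Jing and Zhou (2009), with a logarithmic factor that Jing, Liu, Wang and Zhou (2026) removed. Sufficient conditions for one-term expansions were given by Bentkus, Götze and van Zwet (1997) and Jing and Wang (2003).

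Optimality in this literature refers to a class of kernels, and does not decide the rate of a given kernel. The closest converse known to us is that of Wang and Weber (2006), who found the leading term and the exact rate in degree two under a moment condition on the quadratic part. In Theorem 1 any Hoeffding component may determine the rate, and even the existence of a linear part is a conclusion. Necessary and sufficient conditions are also known for the limit theorem for canonical kernels (Giné and Zinn (1994)) and for the strong law for symmetrized U-statistics (Zhang (1999), Latała and Zinn (2000)). The form of $q_n$ parallels the latter criteria, and we use the section argument of Latała and Zinn.

The main difficulty lies in (i). A rare observation can change the linear part of the remaining sample, for instance reverse its sign, and leave the distribution almost unchanged. We therefore detect only contributions exceeding a large level $y$, by looking at the tails. The smaller contributions disturb this measurement by $O(y^{-6})$ times the unknown rate. Comparing truncations at different sample sizes then brings the level down from $y$ to $1$ at the price of a factor $y^4$. Since $y^4y^{-6}$ is small, the estimate closes without a logarithmic loss.

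Our results compare the orders of sequences, with constants depending on $H$ and $\nu$. We do not claim that $\Gamma_n$ and $\pi_n$ are comparable for each $n$. Exponents $r\ge1$, kernels varying with $n$ and von Mises statistics are not treated. Lattice sums show that (iii) needs some smoothness assumption when $r>1/2$.

**Notation.** The constants $c,C$ and those implied by $\ll$ depend only on $d$, $r$ and any parameters shown as subscripts. Numbered constants, and those implied by $O$ and $\asymp$, may also depend on $H$, $\nu$ and the sequences under discussion. They never depend on $n$ or on the variables $x,y,t,z$.

Split $X_1,\dots,X_{dn}$ into $d$ blocks by writing $X^l_i=X_{(l-1)n+i}$, $1\le i\le n$. For $0\le k\le d$ and $x\in\mathcal X^k$ put

$$\Sigma_n(x;H)=n^{1/2-d}\sum_{i_{k+1},\dots,i_d\le n}H(x,X^{k+1}_{i_{k+1}},\dots,X^d_{i_d}),\qquad 
M_{n,k}(H)=\max_{i_1,\dots,i_k\le n}|\Sigma_n(X^1_{i_1},\dots,X^k_{i_k};H)|.$$

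The argument $H$ is often omitted. For $F\subset\mathcal X^k$, let $\operatorname{hit}(F)$ be the probability that some $(X^1_{i_1},\dots,X^k_{i_k})$ lies in $F$. The section of $F$ over $y\in\mathcal X^j$ is denoted by $F_y$. A symmetric $F$ is *$\delta$-thin* if $n^{k-j}\nu^{k-j}(F_y)\le\delta$ for all $1\le j<k$ and all $y\in\mathcal X^j$.

## 2 Proof of the corollaries of Theorem 1

We first record some facts about the block sums. They rest on the inequality of Montgomery-Smith (1993), in the form of Theorem 1.1.5 of de la Peña and Giné (1999): partial sums $S_k$ of i.i.d. vectors in a separable Banach space satisfy

$$\mathbb P\Big(\max_{k\le n}\|S_k\|>30t\Big)\le9\,\mathbb P(\|S_n\|>t).\tag{5}$$

**Lemma 5.** *For every kernel $H$, $n\ge d$ and $\lambda>0$ the following hold.*

*(a) $\mathbb P(M_{n,k}>C\lambda)\ll\mathbb P(M_{n,l}>\lambda)$ for $0\le l\le k\le d$.*

*(b) $\mathbb P(M_{n,1}>C\lambda)\ll\sum_{i=1}^d\pi_{in}(\lambda)$.*

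*(c) Given numbers $a_1,\dots,a_d$, there is a number $a$, equal to $0$ if they all vanish, such that*
$$\mathbb P(M_{n,1}(H-a)>C\lambda)\ll\sum_{i=1}^d\mathbb P\big(\sqrt{in}\,|U_{in}-a_i|>\lambda\big).$$

*(d) If $\mathbb P(|\Sigma_n(x)|>\lambda)>\delta$ for all $x\in F\subset\mathcal X^k$, then $\operatorname{hit}(F)\le\delta^{-1}\mathbb P(M_{n,k}>\lambda)$.*

*(e) If $F\subset\mathcal X^k$ is $1$-thin, then $\min\{1,n^k\nu^k(F)\}\ll\operatorname{hit}(F)$.*

*Proof.* (a) Condition on all blocks except number $l+1$. The array whose maximum norm is $M_{n,l}$ is then a sum of $n$ i.i.d. arrays, and the largest of their norms is $M_{n,l+1}$. By (5), $\mathbb P(M_{n,l+1}>60\lambda)\le9\,\mathbb P(M_{n,l}>\lambda)$. Now iterate.

(b), (c) For $I\subset\{1,\dots,d\}$, let $S(I)$ be the sum of $H$ over the $d$-subsets of the union of the blocks in $I$. Inclusion and exclusion gives

$$n^{d-1/2}\,\Sigma_n(\emptyset)=\sum_I(-1)^{d-|I|}S(I).$$

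For non-empty $I$, the variable $S(I)$ is distributed as $\binom{|I|n}dU_{|I|n}$. A union bound proves (c) for $M_{n,0}$, with $a=n^{-d}\sum_{I\ne\emptyset}(-1)^{d-|I|}\binom{|I|n}da_{|I|}$, and (a) passes to $M_{n,1}$. Keeping in the identity only the terms that contain $X^1_i$ gives a formula for $\Sigma_n(X_i^1)$, and this yields (b).

(d) Condition on the first $k$ blocks.

(e) This is the section lemma of Latała and Zinn (2000). The number $N$ of tuples in $F$ satisfies $\mathbb EN^2\le(\mathbb EN)^2+2^k\,\mathbb EN$, as one sees by sorting pairs of tuples according to their common indices. Use $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. □

*Proof of Corollaries 2 and 3.* Necessity of the condition on $\pi_n$, and of non-degeneracy, follows from Theorem 1(i). We may therefore assume the hypotheses of (iii). Note that (1) determines $\theta$ and $g$.

If $H_n$ has rate $r$, then so has $H_{m(n)}$, for any choice of $n\le m(n)\le2n$. Applying (3) at $x=0$ to both sequences gives

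$$\max_{n\le m\le2n}|\mu(H_m)-\mu(H_n)|=O(n^{1/2-r}).$$

Sum this over dyadic intervals. If $r<1/2$, we get $\mu(H_n)=O(n^{1/2-r})$, so $\kappa_n=O(n^{-r})$ and Corollary 2(a) follows. If $r>1/2$, we get $\mu(H_n)=\mu+O(n^{1/2-r})$ for some $\mu$, which proves Corollary 3.

Let $r=1/2$. Then $\mu(H_n)=O(\log n)$, and (3) gives $\Delta_n=O(|\kappa_n|+n^{-1/2})=o(1)$. For the reverse bound, choose $\Phi((x-a)/b)$ within $\Delta_n+n^{-1/2}$ of the distribution function of $T_n$. Since $\Phi'''(\pm1)=0$, comparison with (3) at $x=\pm1$ shows that $a$ and $b-1$ are $O(\Delta_n+n^{-1/2})$. Comparison at $x=0$ gives the same bound for $\kappa_n$. Finally,

$$\mathbb P(U_n\le\theta)=\frac12+\frac{\kappa_n}{6\sqrt{2\pi}}+O(n^{-1/2}).$$

This proves (4), and with it Corollary 2(b). □

*Proof of Corollary 4.* Suppose $\pi_n=O(n^{-r})$. By Theorem 1(ii) and Lemma 5(a),(b), we have $\mathbb P(M_{n,k}>\lambda)=O(n^{-r})$ for $k=1,2$ and every $\lambda>0$.

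There is $\delta>0$ such that $\mathbb P(|\Sigma_n(x)|>\delta)>\delta$ for all large $n$ and all $x\in B_n$. Otherwise, along a sequence of pairs $(n,x)$ with $x\in B_n$, the sum of $n$ independent copies of $Y_x$ would tend to $0$ in probability. Its terms are negligible by (5). The degenerate convergence criterion (see Petrov (1995)) then says that $n\,\mathbb P(|Y_x|>1)$ tends to $0$, as do $n$ times the mean and $n$ times the variance of $Y_x\mathbb I\{|Y_x|\le1\}$. This contradicts $x\in B_n$.

Lemma 5(d),(e) now gives $n\nu(B_n)=O(n^{-r})$. The set of pairs in the second term of $q_n$ is $1$-thin, and it is hit only if $M_{n,2}>1$. So Lemma 5(e) bounds that term too.

Conversely, let $q_n=O(n^{-r})$. The cost of $H_n$ at $n$ is $q_n$, and for every $x$,

$$|H_n|\le n^{3/2},\qquad\mathbb E\,H_n(x,X)^2\le n^2,\qquad|\mathbb E\,H_n(x,X)|\le(1+q_n)\sqrt n .$$

Thus the seminorms $|H_n|_n$ defined in (8) below are bounded. By Lemma 13, whose proof does not use the corollaries, the $H_n$ have rate $r$. Apply Theorem 1(ii). □

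## 3 Examples

**Example 6.** Let $H(x,y)=u(x)v(y)+v(x)u(y)$, where $\mathbb Eu=0$, $\mathbb Eu^2=1$, $\mathbb E|v|<\infty$ and $\mathbb Ev=1$. Then $H^{[1]}=u$. For $0<r<1$ we claim that $\pi_n=O(n^{-r})$ if and only if

$$\mathbb P(|u(X)|>\sqrt n)+\mathbb P(|v(X)|>n)=O(n^{-1-r}).\tag{6}$$

For necessity, put $\alpha=u(x)/\sqrt n$ and $\beta=v(x)/n$. Then $\Sigma_n(x)$ is distributed as

$$\alpha\, n^{-1}\sum_{i\le n}v(X_i)+\beta\, n^{-1/2}\sum_{i\le n}u(X_i).$$

The two normed sums converge jointly to $(1,Z)$, with $Z$ standard normal. If $\max(|\alpha|,|\beta|)=1$, then $\mathbb P(|\alpha+\beta Z|>1/2)>0.3$. By compactness and homogeneity, $\mathbb P(|\Sigma_n(x)|>1/2)>1/4$ for large $n$ whenever $\max(|\alpha|,|\beta|)\ge1$. Theorem 1(ii) and Lemma 5(b),(d),(e) give (6).

For sufficiency, form $H_n$ from $u_n=u\,\mathbb I\{|u|\le\sqrt n\}$ and $v_n=v\,\mathbb I\{|v|\le n\}$. With bars denoting centering,

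$$H_n^{[1]}=(\mathbb Ev_n)\,\bar u_n+(\mathbb Eu_n)\,\bar v_n,\qquad H_n^{[2]}=\bar u_n\otimes\bar v_n+\bar v_n\otimes\bar u_n .$$

Integrating the tails in (6) gives

$$\mathbb Eu_n=O(n^{-1/2-r}),\qquad \mathbb Ev_n=1+O(n^{-r}),\qquad\mathbb Eu_n^4+\mathbb Ev_n^2=O(n^{1-r}).$$

Hence $H_n$ has rate $r$. When $r=1/2$, we also have $\mathbb E|u_n|^3+\mathbb E|v_n|^{3/2}=O(\log n)$ and $\|H_n^{[1]}-u_n\|_3=O(n^{-1/2}\log n)$. Hölder's inequality then gives

$$\mu(H_n)=\mathbb E\,u_n^3+6\,\mathbb E\,u_nv_n+o(1).\tag{7}$$

Example 8 of Alberink and Bentkus (2001) is the case $u(x)=x$, $v(x)=1+x^p-\mathbb EX^p$, with an integer $p\ge2$ and $\mathbb E|X|^p<\infty$. They obtain the Berry–Esseen rate from $\mathbb E|X|^{3p/2}<\infty$. By (6) and (7), for $p\ge3$ the rate holds if and only if $\mathbb P(|X|>t)=O(t^{-3p/2})$. For $p=2$ it holds if and only if this tail bound holds and $\mathbb EX^3\mathbb I\{|X|\le t\}$ is bounded.

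For another case, let $u(X)$ be bounded below with $\mathbb P(u(X)>t)\asymp t^{-3}$. With $v=1$, (4) and (7) show that the linear statistic has $\Delta_n\asymp n^{-1/2}\log n$. With $v=(7-u^2)/6$ the linear part is the same, but $\mu(H_n)\to0$ and $\Delta_n=O(n^{-1/2})$.

**Example 7.** Let $X$ be uniform on $\mathbb R/\mathbb Z$ and $H(x,y)=f(x)+f(y)+w(x-y)$. Here $f$ is bounded and not a.e. constant, and $w$ is even and integrable. Since $f$ changes $U_{n,j}$ by a bounded amount, the condition on $\pi_n$ may be tested on $w(x-y)$ alone. For that kernel $B_n$ is empty once $2\,\mathbb E|w|\le\sqrt n$. Truncating $w$ leaves the linear part unchanged and gives bounded $\mu(H_n)$. So, for $0<r\le1/2$,

$$\Delta_n=O(n^{-r})\iff\mathbb P(|w(X)|>t)=O(t^{-(4+2r)/3}).$$

For $r=1/2$ this is the classical exponent $5/3$.

**Example 8.** Let $X=(\varepsilon,Y)$, where $\varepsilon$ is a random sign and $Y$ is independent of it and symmetric, with $\mathbb P(|Y|>t)\asymp t^{-3/d}$. Take

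$$H=\sum_{i\le d}\varepsilon_i+\sum_{i\le d}Y_i\prod_{l\ne i}\varepsilon_l .$$

Replacing $Y$ by $Y\mathbb I\{|Y|\le n^{d/2}\}$ costs $O(n^{-1/2})$. The only non-zero components of the resulting kernel are $H_n^{[1]}=\varepsilon$ and $H_n^{[d]}$. We have $\|H_n^{[d]}\|_2^2=O(n^{d-3/2})$ and $\mu(H_n)=0$. Since $g$ is the $L^2$ limit of $H_n^{[1]}$ by (14) below, $H$ is non-degenerate. Thus $\Delta_n=O(n^{-1/2})$, although $\mathbb E|H|^{3/d}=\infty$.

## 4 Proof of Theorem 1

Subsections 4.1–4.3 construct the truncations and prove (ii). Subsection 4.4 contains the expansions. Parts (iii) and (i) are proved in 4.5 and 4.6.

### 4.1 A product inequality

Let $V$ be a bounded function of finitely many observations, with Hoeffding decomposition $V=\sum_AV_A$. It has *degree at most $\ell$* if $V_A=0$ for $|A|>\ell$. Let $\mathbb E_i$ denote integration in $X_i$, and put $D_I=\prod_{i\in I}(1-\mathbb E_i)$. Then

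$$\mathbb E\big((D_IV)^2\mid X_I\big)=\sum_{A\supset I}\mathbb E(V_A^2\mid X_I).$$

Define $\|V\|_\circ^2$ as the largest essential supremum of this expression over non-empty $I$, and set $\|V\|_*=\max(\|V\|_2,\|V\|_\circ)$.

The next lemma is a bilinear variant of known fourth moment inequalities; compare Giné, Latała and Zinn (2000) and Keevash, Lifshitz, Long and Minzer (2024).

**Lemma 9.** *Let $V,W$ be bounded and of degree at most $\ell$, and let $|I|\le\ell$. Then*

$$\|VW\|_2\ll_\ell\|V\|_*\|W\|_2,\qquad\mathbb E(V^6\mid X_I)\ll_\ell\|V\|_*^6\quad a.s.$$

*Proof.* For functions of one variable, write $V=v+V'$ and $W=w+W'$, where $v,w$ are the means. Then

$$\begin{aligned}\mathbb EV^2W^2&=v^2w^2+2vw\,\mathbb EV'W'+\mathbb E(vW'+wV'+V'W')^2\\&\le v^2w^2+4v^2\,\mathbb EW'^2+4w^2\,\mathbb EV'^2+3\,\mathbb EV'^2W'^2 .\end{aligned}$$

Applying this in each variable in turn gives $\mathbb EV^2W^2\le\sum_{A,B}4^{|A|+|B|}\,\mathbb EV_A^2W_B^2$. For fixed $B$, sorting the sets $A$ by $A\cap B$ gives $\sum_A\mathbb E(V_A^2\mid X_B)\le2^{|B|}\|V\|_*^2$. This proves the first bound.

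Sorting the terms of $V$ by $A\cap I$ shows that, for almost every fixed value of $X_I$, the resulting function of the other variables has $*$-norm at most $2^{|I|}\|V\|_*$. Two applications of the first bound to this function give the second bound. □

For a bounded kernel $K$ define the seminorm $|K|_n$ by

$$|K|_n^2=\max_{1\le j\le k\le d}n^{1-j-k}\,\big\|\mathbb E\big(K^{[k]}(X_1,\dots,X_k)^2\mid X_1,\dots,X_j\big)\big\|_\infty .\tag{8}$$

It is non-increasing in $n$, and it satisfies $|K|_n\ll|K|_{2n}$ and $\|K^{[1]}\|_\infty\le\sqrt n\,|K|_n$.

For $V=\sqrt n\,U_n(K)$ and $|A|=k$ we have $V_A=\sqrt n\binom dk\binom nk^{-1}K^{[k]}(X_A)$. Consequently

$$\mathbb EV^2\ll\sum_{k=0}^dn^{1-k}\|K^{[k]}\|_2^2\ll\mathbb EV^2,\qquad\|V\|_\circ\ll|K|_n .\tag{9}$$

### 4.2 Truncation of $H$

**Lemma 10.** *Suppose that $p:=\mathbb P(M_{n,1}(H-a)>\lambda)\le c$, where $a\in\mathbb R$ and $c$ is small enough. Then $H$ has a truncation $K$ whose cost at $n$ is $\ll p$ and for which $|K|_n\ll\lambda$. At every point, $K$ equals either $H$ or $a$.*

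*Proof.* We may take $a=0$. Fix a small $\delta\in(0,1)$, depending only on $d$, to be specified in Step 3.

*Step 1: the exceptional tuples.* With $C$ from Lemma 5(a), put

$$F_k=\{x\in\mathcal X^k:\ \mathbb P(|\Sigma_n(x)|>C\lambda)>\delta\},\qquad1\le k\le d.$$

These sets are symmetric, and $\operatorname{hit}(F_k)\ll p$ by Lemma 5(a),(d).

We make them thin by a procedure like that in Theorem 3 of Latała and Zinn (2000). Treat $k=d,\dots,2$ in turn, and for each $k$ treat $j=k-1,\dots,1$ in turn. Using the current $F_k$, let

$$E=\{y\in\mathcal X^j:\ n^{k-j}\nu^{k-j}((F_k)_y)>\delta\}.$$

Add $E$ to $F_j$, and delete from $F_k$ every tuple having a subtuple in $E$.

Just before this operation, each section $(F_k)_y$ with $y\in\mathcal X^j$ is $\delta$-thin, because the larger values of $j$ have been treated. Lemma 5(e) gives $\delta\ll\operatorname{hit}((F_k)_y)$ for $y\in E$. Conditioning on the first $j$ blocks then gives $\operatorname{hit}(E)\ll\delta^{-1}\operatorname{hit}(F_k)$. So all hitting probabilities remain $\ll p$.

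The final sets $\mathcal C_k$ are $\delta$-thin, and every member of an initial set $F_k$ has a subtuple in one of them. If $c$ is small, Lemma 5(e) shows that $n^k\nu^k(\mathcal C_k)$ is $\ll p$ and at most $\delta$. Let $K$ equal $0$ on the tuples having a subtuple in some $\mathcal C_k$, and $H$ elsewhere.

*Step 2: a bound in probability.* Let $x\in\mathcal X^j$, $1\le j\le d$. If $x$ has an exceptional subtuple, then $\Sigma_n(x;K)=0$.

Otherwise $x$ is outside the initial $F_j$. Moreover, $\Sigma_n(x;K)=\Sigma_n(x;H)$ unless a subtuple of $x$, possibly empty, forms an exceptional tuple together with one or more observations from distinct blocks. By Step 1, this has probability at most $2^d\delta$. In both cases,

$$\mathbb P(|\Sigma_n(x;K)|>C\lambda)\le(2^d+1)\delta.\tag{10}$$

*Step 3: second moments.* We show by downward induction on $j$ that

$$\sup_{x\in\mathcal X^j}\|\Sigma_n(x;K)\|_2\ll\lambda,\qquad1\le j\le d.\tag{11}$$

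For $j=d$ the sum is not random, so (11) follows from (10). In particular $K$ is bounded.

Let $j<d$ and $V=\Sigma_n(x;K)$. For non-empty $I$, the operator $D_I$ annihilates the terms of $V$ that do not contain all of $X_I$. Given $X_I$, the sum of the remaining terms is either zero or distributed as $\Sigma_n(x';K)$ for a longer tuple $x'$. The induction hypothesis and Jensen's inequality give $\|V\|_\circ\ll\lambda$.

Suppose that $\|V\|_2>\max(\|V\|_\circ,2C\lambda)$. Then $\mathbb EV^4\ll(\mathbb EV^2)^2$ by Lemma 9, and the Paley–Zygmund inequality gives

$$\mathbb P(|V|>C\lambda)\ge\tfrac9{16}\,(\mathbb EV^2)^2/\mathbb EV^4\ge c'.$$

Here $c'>0$ comes from Lemma 9 and does not depend on $\delta$. Choosing $(2^d+1)\delta<c'$ contradicts (10). This proves (11).

Finally, for $j\le k\le d$, orthogonality gives

$$\mathbb E\,\Sigma_n(x;K)^2\ge n^{1-j-k}\,\|K(x,\cdot)^{[k-j]}\|_2^2 .$$

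The component $K^{[k]}$ is obtained from $K(x,\cdot)^{[k-j]}$ by centering in each coordinate of $x$. So (11) and Jensen's inequality give $|K|_n\ll\lambda$. □

### 4.3 Comparison of sample sizes, and proof of (ii)

**Lemma 11.** *Let $K,K'$ be truncations of $H$ with costs at most $q\le c$ at $n$, where $c$ is small enough, and with $|K|_n,|K'|_n\le\lambda$. Then*

$$\|K'^{[k]}-K^{[k]}\|_2^2\ll\lambda^2n^{k-1}q\quad(0\le k\le d),\qquad\|K'^{[1]}-K^{[1]}\|_4^4\ll\lambda^4nq .$$

*Proof.* The variable $V=\sqrt n\,U_n(K'-K)$ vanishes outside an event of probability $2q$. By Lemma 9 and (9),

$$\mathbb EV^2\le(2q)^{1/2}(\mathbb EV^4)^{1/2}\ll q^{1/2}\,\|V\|_2\,(\|V\|_2+\lambda).$$

For small $c$ this gives $\mathbb EV^2\ll\lambda^2q$, and (9) gives the first claim. The second follows because $|K'^{[1]}-K^{[1]}|\le2\lambda\sqrt n$. □

**Lemma 12.** *For a bounded kernel $K$ and $\lambda>0$,*

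$$\mathbb P\Big(\max_j|U_{n,j}(K)-\mathbb EK|>\lambda\sqrt n\Big)\ll(\lambda^{-2}+\lambda^{-4})\,\Lambda_n(K).$$

*If $B\ge1$, $|K|_n\le B$, $\Lambda_n(K)\le1$ and $\lambda\ge2dB$, then this probability is $\ll B^4\lambda^{-6}\Lambda_n(K)$.*

*Proof.* The linear part of $U_{n,j}(K)$ is

$$K^{[1]}(X_j)+\frac{d-1}{n-1}\sum_{i\ne j}K^{[1]}(X_i),$$

which is at most $d\max_i|K^{[1]}(X_i)|$ in modulus. This bound exceeds $\lambda\sqrt n/2$ with probability $\ll\lambda^{-4}\Lambda_n(K)$, and with probability $0$ under the additional assumptions.

Write the part of degree at least two as $\sqrt n\,W_j$. The coefficient of $K^{[k]}(X_A)$ in $W_j$ is $\ll n^{1/2-k}$ if $j\in A$, and $\ll n^{-1/2-k}$ otherwise. Hence $\sum_j\mathbb EW_j^2\ll\Lambda_n(K)$. Under the additional assumptions $\|W_j\|_*\ll B$, so Lemma 9 gives $\sum_j\mathbb EW_j^6\ll B^4\Lambda_n(K)$. Apply Markov's inequality. □

Call a positive sequence $\rho_n$ *admissible* if $\rho_n$ is non-increasing and $n^r\rho_n$ is non-decreasing. Constant sequences are admissible, and so are sums of admissible sequences.

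**Lemma 13.** *Let $\rho_n$ be admissible with $\lim\rho_n<c$, where $c$ is small enough, and let $\lambda\ge1$. Suppose that for all large $n$ there is a truncation $H_n$ with cost at most $\rho_n$ at $n$ and with $|H_n|_n\le\lambda$. Then $\mathbb EH_n=O(1)$, and for all sufficiently large $n$,*

$$\Lambda_n(H_n)\ll\lambda^4\rho_n,\qquad\pi_n\ll\lambda^4\rho_n .$$

*Proof.* Put $n_i=\lceil2^{-i}n\rceil$, and stop at the last of these integers exceeding a fixed large threshold. The cost of $H_{n_{i+1}}$ at $n_i$ is $\ll\rho_{n_i}$. So Lemma 11 applies to $H_{n_i}$ and $H_{n_{i+1}}$ at sample size $n_i$. The triangle inequality gives

$$\|H_n^{[k]}\|_2\le O(1)+C\lambda\sum_i(n_i^{k-1}\rho_{n_i})^{1/2},\qquad\|H_n^{[1]}\|_4\le O(1)+C\lambda\sum_i(n_i\rho_{n_i})^{1/4}.$$

For $k=0$ the first sum is bounded. Admissibility gives $n_i\rho_{n_i}\le(n_i/n)^{1-r}n\rho_n$. Therefore the first sum for $k\ge2$, and the second sum, are $\ll$ their terms with $i=0$. The terms $O(1)$ are eventually negligible, because $n\rho_n\to\infty$. This bounds $\Lambda_n(H_n)$.

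The bound on $\pi_n$ follows from Lemma 12, the bound on the cost, and $\mathbb EH_n=O(1)$. □

Combining Lemmas 10 and 13 gives the following implication. For $\lambda\ge1$, any numbers $a_n$, and admissible $\rho_n$ with a small enough limit,

$$\mathbb P\big(M_{n,1}(H-a_n)>\lambda\big)\le\rho_n\ \text{ for large }n\quad\Longrightarrow\quad\pi_n\ll\lambda^4\rho_n\ \text{ for large }n.\tag{12}$$

*Proof of Theorem 1(ii).* If $\pi_n=O(n^{-r})$, then Lemma 5(b), Lemma 10 with $a=0$, and Lemma 13 produce truncations of rate $r$. Conversely, such truncations give $\pi_n(\lambda)=O(n^{-r})$ for every $\lambda>0$, by Lemma 12.

Let $H_n,H_n'$ be any two sequences of rate $r$. Write $V=\sqrt n\,U_n(H_n'-H_n)=W+W'$, where $W$ is the part of degree at most one. The bounds on $\Lambda_n$ give

$$\mathbb EW'^2=O(n^{-r}),\qquad\mathbb EW^4=O\big((\mathbb EW^2)^2+n^{-r}\big).$$

Since $W=-W'$ when $V=0$,

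$$\mathbb EW^2\le\mathbb EW'^2+\mathbb P(V\ne0)^{1/2}(\mathbb EW^4)^{1/2}=O(n^{-r})+O(n^{-r/2})\,\mathbb EW^2 .$$

Hence

$$n\,(\mathbb EH_n'-\mathbb EH_n)^2+\|H_n'^{[1]}-H_n^{[1]}\|_2^2=O(n^{-r}).\tag{13}$$

Take $H_n'=H_{m(n)}$, with $m(n)\in[n,2n]$ chosen to maximize the left side, and sum over dyadic intervals. We obtain limits $\theta$ and $g$ with

$$\sqrt n\,|\mathbb EH_n-\theta|+\|H_n^{[1]}-g\|_2=O(n^{-r/2}).\tag{14}$$

By (13) these limits do not depend on the sequence. Since the costs and $\Lambda_n(H_n)$ tend to $0$, (1) follows.

The truncations from Lemma 10 with $a=0$ satisfy $|H_n|\le|H|$ and converge to $H$ in measure. If $H$ is integrable, they converge in $L^1$, so $\theta=\mathbb EH$ and $g=H^{[1]}$. □

### 4.4 Expansion of the characteristic function

For $\tau=(a,b,\omega_2,\dots,\omega_d)$ with $b>0$, put

$$\Psi_\tau(x)=\Phi(u)+\sum_{k=2}^d(-1)^{k+1}\omega_k\,\Phi^{(k+1)}(u),\qquad u=\frac{x-a}b,$$

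and let $\tau^*=(0,1,0,\dots,0)$. Fix a smooth non-decreasing function $\psi$ that vanishes on $(-\infty,-1]$ and satisfies $\psi(-x)=1-\psi(x)$. Write $\widetilde\Psi_\tau(y)=\int\psi(x-y)\,d\Psi_\tau(x)$.

For $\tau,\tau'$ near $\tau^*$ we have

$$|\tau-\tau'|\ll\|\widetilde\Psi_\tau-\widetilde\Psi_{\tau'}\|_\infty\le\|\Psi_\tau-\Psi_{\tau'}\|_\infty\ll|\tau-\tau'|,\tag{15}$$

$$|\widetilde\Psi_\tau(y)-\widetilde\Psi_{\tau'}(y)|\ll|\tau-\tau'|\,(1+|y|)^{-6}.\tag{16}$$

The upper bounds follow by integration by parts and differentiation in $\tau$. For the first inequality in (15), the partial derivatives of $\widetilde\Psi_\tau$ at $\tau^*$ are, up to sign, the convolutions of $\psi'$ with $\Phi',\dots,\Phi^{(d+1)}$. Their Fourier transforms show that they are linearly independent, and the derivatives are continuous in $\tau$ in the supremum norm.

For a bounded kernel $K$ with $s_K>0$, put $\gamma_2(K)=\mu(K)/6$ and

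$$\gamma_k(K)=\frac1d\binom dk s_K^{-k-1}\,\mathbb E\,K^{[k]}(X_1,\dots,X_k)\prod_{i\le k}K^{[1]}(X_i),\qquad3\le k\le d,$$

$$\tau_n(K)=\big(0,\,1,\,n^{-1/2}\gamma_2(K),\dots,n^{(1-d)/2}\gamma_d(K)\big).$$

In the rest of this subsection $K=K_n$ is a bounded kernel depending on $n$. We assume that

$$s_K\asymp1,\qquad\Lambda_n(K)=O(\rho),\qquad n^{-1}\le\rho=\rho_n\to0 .\tag{17}$$

Put $\xi=K^{[1]}/(s_K\sqrt n)$ and $\xi_j=\xi(X_j)$, and write

$$\frac{\sqrt n}{d\,s_K}\big(U_n(K)-\mathbb EK\big)=L+R,\qquad L=\sum_{j\le n}\xi_j,\qquad\Psi=\Psi_{\tau_n(K)} .$$

Then $n\,\mathbb E\xi^2=1$, $n\,\mathbb E\xi^4=O(\rho)$ and $\mathbb ER^2=O(\rho)$.

**Lemma 14.** *We have $|\tau_n(K)-\tau^*|=O(\sqrt\rho)$. For purely imaginary $z$ with $|z|\le\rho^{-1/8}$,*

$$\mathbb E\,e^{zL}(1+zR)-\int e^{zx}\,d\Psi(x)=O\big(\rho\,|z|\,(1+|z|)^{d+3}\,|e^{z^2/2}|\big).$$

*If $|K|_n=O(1)$, this holds for all $z$ with $|\operatorname{Re}z|\le1$ and $|z|\le\rho^{-1/8}$.*

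*Proof.* Put $\alpha=n\,\mathbb E\xi^3$ and $\alpha_k=\binom nk\mathbb E\,R_{\{1,\dots,k\}}\xi_1\cdots\xi_k$. All these numbers are $O(\sqrt\rho)$ by the Cauchy–Schwarz inequality. The last $d-1$ coordinates of $\tau_n(K)$ are $\alpha/6+\alpha_2,\alpha_3,\dots,\alpha_d$. This proves the first claim, and it gives

$$\int e^{zx}\,d\Psi(x)=e^{z^2/2}\Big(1+\frac{\alpha z^3}6+\sum_{k=2}^d\alpha_kz^{k+1}\Big).$$

In both cases of the lemma $\operatorname{Re}(z\xi)$ is bounded. For $\varphi=\mathbb Ee^{z\xi}$, Taylor's formula gives $\varphi-1=O(|z|^2/n)$ and $n\log\varphi=z^2/2+\alpha z^3/6+O(\rho|z|^4)$. Therefore, for $k\le d$,

$$\varphi^n=e^{z^2/2}\Big(1+\frac{\alpha z^3}6+O(\rho|z|^4+\rho|z|^6)\Big),\qquad\varphi^{n-k}=e^{z^2/2}\big(1+O(\sqrt\rho\,(1+|z|)^3)\big).$$

Since each Hoeffding term is centered in each of its variables,

$$\mathbb E\,e^{zL}R=\sum_{k=2}^d\binom nk\varphi^{n-k}\,\mathbb E\,R_{\{1,\dots,k\}}\prod_{i\le k}(e^{z\xi_i}-1).$$

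Now

$$\|e^{z\xi}-1\|_2=O(|z|n^{-1/2}),\qquad\|e^{z\xi}-1-z\xi\|_2=O\big(|z|^2\sqrt{\rho/n}\big),\qquad\binom nk\|R_{\{1,\dots,k\}}\|_2=O(n^{k/2}\sqrt\rho).$$

Replacing the factors $e^{z\xi_i}-1$ by $z\xi_i$ one at a time, we find that the $k$-th term equals $\varphi^{n-k}\big(\alpha_kz^k+O(\rho|z|^{k+1})\big)$. Substitution completes the proof. □

The next lemma is close to the bounds of Alberink and Bentkus (2001) and Jing, Liu, Wang and Zhou (2026). Those bounds contain $n\,\mathbb E|\xi|^3$, which can be of order $n^{-1/2}\log n$ in our critical case, and they do not reach below $n^{-1/2}$. We give a separate proof. It combines the classical removal of a block of terms with randomization and hypercontractivity, tools used for U-statistics by Giné and Zinn (1994).

**Lemma 15.** *Let $\rho=n^{-r}$, and suppose that $\|K^{[1]}-g\|_2=O(\sqrt\rho)$ for a fixed function $g$. If $r>1/2$, assume (2). Then*

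$$\sup_x|\mathbb P(L+R\le x)-\Psi(x)|=O(\rho).$$

*Proof.* Realize $X_j$ as $X_j^{\varepsilon_j}$, where the $X_j^\pm$ are independent copies of $X$ and the $\varepsilon_j$ are independent random signs. Let $\mathbb E_\varepsilon$ denote integration in the signs. For fixed pairs, $L$ is a constant plus $\sum\zeta_j\varepsilon_j$, where $\zeta_j=(\xi(X_j^+)-\xi(X_j^-))/2$. Also, $R$ is a multilinear polynomial of degree at most $d$ in the signs.

We use two facts about a polynomial $Q$ of degree at most $\ell$ in the signs. The first is Bonami's inequality $\mathbb E_\varepsilon|Q|^q\ll_{q,\ell}(\mathbb E_\varepsilon|Q|^2)^{q/2}$; see de la Peña and Giné (1999), Section 3.2. The second is that, for a real function $S$ not depending on the signs with indices in $J$,

$$|\mathbb E_\varepsilon\,Q\,e^{it(L+S)}|\le e^{\ell/2}\,(\mathbb E_\varepsilon|Q|^2)^{1/2}\exp\Big\{-\frac14\sum_{j\in J}\sin^2t\zeta_j\Big\}.\tag{18}$$

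To prove (18), fix the other signs and expand $\prod_{j\in J}(\cos t\zeta_j+i\varepsilon_j\sin t\zeta_j)$. Its part of degree at most $\ell$ has squared norm $\mathbb P(Z\le\ell)\le e^\ell\,\mathbb Ee^{-Z}$, where $Z$ is a sum of independent indicators with means $\sin^2t\zeta_j$. Now use the Cauchy–Schwarz inequality.

*Step 1: a good event.* There are $c_0\in(0,1]$ and an event $\Omega$ determined by the pairs, with $\mathbb P(\Omega^c)$ exponentially small in $n$, on which

$$\sum_{j\le n}\sin^2t\zeta_j\ge c_0\min(t^2,n)\qquad\text{for }|t|\le t_0:=c_0/\rho.\tag{19}$$

Indeed, $Y_j=\sqrt n\,\zeta_j$ is within $O(\sqrt\rho)$ in $L^2$ of a copy of the non-zero variable $Y=(g(X^+)-g(X^-))/(2\|g\|_2)$. For a large fixed $B$, Hoeffding's inequality shows that a fixed positive fraction of the $|Y_j|$ lie in $[1/B,B]$, except with exponentially small probability. This gives (19) for $|t|\le\sqrt n/B$, which suffices when $r\le1/2$.

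Let $r>1/2$ and $1/B\le|u|\le n^{r-1/2}$. By (2), $\mathbb E\sin^2uY$ is bounded below by a positive constant. Since $|u|\sqrt\rho\le n^{(r-1)/2}\to0$, the same is true of $\mathbb E\sin^2(uY_j)\mathbb I\{|Y_j|\le n\}$. The integrand is $n$-Lipschitz in $u$. Hoeffding's inequality on a net of mesh $n^{-2}$ completes the proof of (19).

*Step 2: the conditional distribution.* Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Let $k$ be the function with $k(-\infty)=0$ and Fourier–Stieltjes transform $\chi(t/t_0)$. Then $\|k\|_\infty=O(1)$ and $\|k'\|_\infty=O(n)$. Put

$$F(x)=\mathbb E_\varepsilon\mathbb I\{L+R\le x\},\qquad F_1(x)=\mathbb E_\varepsilon\big(k(x-L)-R\,k'(x-L)\big),\qquad w^2=\rho+\mathbb E_\varepsilon R^2 .$$

The transforms of $F$ and $F_1$ are $f(t)$ and $f_1(t)\chi(t/t_0)$, where

$$f(t)=\mathbb E_\varepsilon e^{it(L+R)},\qquad f_1(t)=\mathbb E_\varepsilon e^{itL}(1+itR).$$

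Always $\|F_1\|_\infty=O(1+nw)$. On $\Omega$, Fourier inversion together with (18) and (19) gives $\|F_1\|_\infty+\|F_1'\|_\infty=O(1+w)$. We claim that

$$\|F-F_1\|_\infty=O(w^2)\qquad\text{uniformly on }\Omega.\tag{20}$$

We may assume that $w$ is below any fixed positive constant. Put $t_1=c_0/(2w^2)\le t_0/2$. Esseen's smoothing inequality (Petrov (1995), Chapter 5) gives

$$\|F-F_1\|_\infty\ll\frac{\|F_1'\|_\infty}{t_1}+\int_0^{t_1}|f(t)-f_1(t)|\,\frac{dt}t .$$

For $t\le w^{-1/3}$ we have $t^2\le n$. Taylor's formula, (18) and Bonami's inequality give

$$|f-f_1|\le t^2\,|\mathbb E_\varepsilon R^2e^{itL}|+t^3\,\mathbb E_\varepsilon|R|^3=O\big(w^2t^2e^{-c_0t^2/4}+w^3t^3\big).$$

This range contributes $O(w^2)$.

Now let $w^{-1/3}\le t\le t_1$, and put $N=\min(t^2,n)\ge w^{-2/3}$. By (18), $f_1(t)=O(w^3)$. To bound $f$, let $\eta=\min(\frac12,\frac1r-1)$. Since $n\ge t^{1/r}\ge t^{1+\eta}$ and $t\le w^{-2}$, we have $t^2/N\le w^{2\eta-2}$.

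Choose $J$ at random, including each index independently with probability $w^{-\eta}/N$. Let $R_J$ be the sum of the monomials of $R$ that contain a sign from $J$. The mean of $\mathbb E_\varepsilon R_J^2$ is at most $d\,w^{2-\eta}/N$. The sum $\sum_{j\in J}\sin^2t\zeta_j$ has mean at least $c_0w^{-\eta}$, and its variance is at most its mean. By the inequalities of Markov and Chebyshev, some $J$ satisfies

$$t^2\,\mathbb E_\varepsilon R_J^2\le2d\,w^\eta,\qquad\sum_{j\in J}\sin^2t\zeta_j\ge\tfrac12c_0w^{-\eta}.$$

Replace $e^{itR_J}$ by its Taylor polynomial $Q$ of order $\lceil6/\eta\rceil$. By Bonami's inequality the mean error is $O(w^3)$, and $\mathbb E_\varepsilon|Q|^2=O(1)$. Applying (18) with $S=R-R_J$ gives $f(t)=O(w^3)$. This range contributes $O(w^3\log(1/w))$, and (20) follows.

*Step 3: averaging.* Since $\mathbb Ew^2=O(\rho)$ and $\Omega^c$ has exponentially small probability, $\|\mathbb EF-\mathbb EF_1\|_\infty=O(\rho)$. By Fourier inversion,

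$$\|\mathbb EF_1-\Psi\|_\infty\le\int\Big|\chi(t/t_0)\,\mathbb Ef_1(t)-\int e^{itx}\,d\Psi(x)\Big|\,\frac{dt}{|t|}.$$

Lemma 14 bounds the part $|t|\le\rho^{-1/8}$ by $O(\rho)$. The remaining part is smaller than every power of $\rho$, by (18), (19) and the Gaussian decay of the transform of $\Psi$. □

For the converse we need a non-uniform bound. It requires no smoothness of the distribution.

**Lemma 16.** *If $|K|_n=O(1)$, then*

$$\mathbb E\,\psi(L+R-y)-\widetilde\Psi_{\tau_n(K)}(y)=O\big(\rho\,(1+|y|)^{-6}\big).$$

*Proof.* Replacing $K$ by $-K$ if necessary, assume $y\ge0$. Taylor's formula gives

$$|\psi(L+R-y)-\psi(L-y)-R\,\psi'(L-y)|\ll R^2\,\mathbb I\{|L|+|R|\ge y-1\}.$$

By (9), $\|L\|_*+\|R\|_*=O(1)$. Repeated use of Lemma 9 gives $\mathbb E\,R^2(1+L^6+R^6)=O(\rho)$. So the Taylor remainder has mean $O(\rho(1+y)^{-6})$.

Since $e^{-x}\psi(x)$ is a Schwartz function, $\psi(x)=\int e^{zx}m(t)\,dt$, where $z=1+it$ and $m$ decreases faster than every power. It remains to bound

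$$\int e^{-zy}\,m(t)\Big(\mathbb E\,e^{zL}(1+zR)-\int e^{zx}\,d\Psi(x)\Big)dt .$$

For $|z|\le\rho^{-1/8}$ use Lemma 14. Elsewhere the bracket is $O(|z|)$, because $\mathbb Ee^{2L}=(1+O(1/n))^n=O(1)$. The integral is therefore $O(\rho e^{-y})$. □

### 4.5 Proof of (iii)

Let $H_n$ have rate $r$, and write $\theta_n=\mathbb EH_n$ and $s_n=s_{H_n}$. Choose any $m=m(n)\in[n,2n]$. By (14), Lemma 15 applies to $H_m$ at sample size $n$. Adding the cost of truncation, we find that the distribution function of $T_n$ is within $O(n^{-r})$ of $\Psi_\tau$, where

$$\tau=\Big(\frac{\sqrt n\,(\theta_m-\theta)}{ds},\ \frac{s_m}s,\ n^{-1/2}\gamma_2(H_m),\ \dots,\ n^{(1-d)/2}\gamma_d(H_m)\Big)\to\tau^*.\tag{21}$$

Compare this with the choice $m=n$ and use (15). Since $m(n)$ is arbitrary, we get, uniformly for $n\le m\le2n$,

$$\theta_m-\theta_n=O(n^{-1/2-r}),\qquad s_m-s_n=O(n^{-r}),\qquad\gamma_k(H_m)-\gamma_k(H_n)=O(n^{(k-1)/2-r}).$$

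Summing over the dyadic intervals above $n$ gives $\theta_n-\theta=O(n^{-1/2-r})$ and $s_n-s=O(n^{-r})$. For $k\ge3$ the last exponent is positive, so summing over the dyadic intervals below $n$ gives $\gamma_k(H_n)=O(n^{(k-1)/2-r})$.

Thus, for $m=n$, the vector (21) equals $(0,1,\kappa_n/6,0,\dots,0)+O(n^{-r})$. Now (3) follows from (15). □

### 4.6 Proof of (i)

By assumption there are $a_n$, $b_n>0$ and $\kappa_n'$ such that

$$\sup_x\big|\mathbb P\big(\sqrt n\,(U_n-a_n)\le b_nx\big)-G_{\kappa_n'}(x)\big|=O(n^{-r}).\tag{22}$$

The sequence $\kappa'_n$ is bounded, and $G_\kappa$ takes values outside $[0,1]$ whenever $\kappa\ne0$. Hence $\kappa_n'\to0$. So $\sqrt n\,(U_n-a_n)/b_n$ is asymptotically standard normal, and for large $n$, uniformly in $\lambda>0$,

$$\mathbb P\big(\sqrt n\,|U_n-a_n|>\lambda b_n\big)\le Ce^{-\lambda^2/4}+O(n^{-r}).\tag{23}$$

*Step 1: $b_n$ has a positive finite limit.* Put $\beta_n=\max_{i\le d}b_{in}$. Use (23) with $\lambda=\log n$, then Lemma 5(c) and Lemma 10. We obtain truncations $H_n$ of cost $O(n^{-r})$ with $|H_n|_n=O(\beta_n\log n)$. Let

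$$\sigma_k(n)=n^{-k/2}\|H_n^{[k]}\|_2,\qquad\sigma(n)=\max_{1\le k\le d}\sigma_k(n).$$

For $n\le m\le2dn$, the statistic $U_m$ equals $U_m(H_n)$ with probability tending to one, and the latter has variance $\ll\sigma(n)^2$. Chebyshev's inequality and asymptotic normality give $b_m/\sqrt m=O(\sigma(n))$. Hence $\sigma(n)>0$ and $\beta_n+\beta_{2n}=O(\sqrt n\,\sigma(n))$.

Lemma 11 now gives, for large $n$,

$$n^{-k/2}\|H_{2n}^{[k]}-H_n^{[k]}\|_2\le n^{-r/3}\sigma(n),\qquad\text{so}\qquad|\sigma_k(2n)-2^{-k/2}\sigma_k(n)|\le n^{-r/3}\sigma(n).\tag{24}$$

Let $n$ run through the powers of two. The factors $2^{-k/2}$ strictly decrease in $k$. So (24) shows that the least index attaining the maximum $\sigma(n)$ is eventually non-increasing, and thus eventually equal to some fixed $k$. Then

$$\sigma(2n)=2^{-k/2}\sigma(n)\big(1+O(n^{-r/3})\big),$$

and $n^{k/2}\sigma(n)$ has a positive finite limit. By (24), $H_n^{[k]}$ converges in $L^2$ to a canonical kernel $h\ne0$ of degree $k$.

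For $l\ne k$, the ratio $z(n)=\sigma_l(n)/\sigma(n)\in[0,1]$ satisfies $z(2n)=2^{(k-l)/2}z(n)+o(1)$. Taking upper limits gives $z(n)\to0$. Consequently

$$n^{k/2}(U_n-\mathbb EH_n)-\binom dkn^{k/2}U_n(h)\to0\quad\text{in probability}.$$

By Dynkin and Mandelbaum (1983), $n^{k/2}U_n(h)$ converges in law to a non-zero multiple Wiener–Itô integral of order $k$. For $k\ge2$ such an integral has a strictly positive fourth cumulant (Nourdin and Peccati (2012), Section 5.2). By convergence of types, the limit must be normal. Hence $k=1$.

For $n\le m\le2n$ it follows that $\sqrt m\,(U_m-\mathbb EH_n)-d\,m^{-1/2}\sum_{j\le m}h(X_j)\to0$ in probability. Thus $b_m\to d\,\|h\|_2\in(0,\infty)$ along all integers. In particular, $H$ is non-degenerate.

*Step 2: $\pi_n\to0$.* Since $b_n$ is bounded, (23) and Lemma 5(c) give a constant $C_1\ge1$ with the following property. For each fixed $\lambda\ge1$, suitable numbers $a_n'$, and all large $n$,

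$$\mathbb P\big(M_{n,1}(H-a_n')>C_1\lambda\big)\le C_1e^{-\lambda^2/4}.$$

For large $\lambda$, apply (12) with this constant sequence. It gives $\limsup\pi_n\ll C_1^5\lambda^4e^{-\lambda^2/4}$. Let $\lambda\to\infty$.

*Step 3: the tails.* Define

$$\rho_n=\sup_{m\ge d}\ \min\{1,(m/n)^r\}\,(\pi_m+m^{-r}).$$

This is the least admissible majorant of $\pi_n+n^{-r}$, and it tends to $0$ by Step 2. We have to show that $\rho_n=O(n^{-r})$.

Lemmas 5(b), 10 and 13 give new truncations $H_n$ with cost $O(\rho_n)$ at $n$ and with

$$|H_n|_n=O(1),\qquad\Lambda_n(H_n)=O(\rho_n).$$

Write $\theta_n=\mathbb EH_n$ and $s_n=s_{H_n}$. The variable $\sqrt n\,(U_n-\theta_n)/d$ differs from $n^{-1/2}\sum_jH_n^{[1]}(X_j)$ by a quantity tending to $0$ in probability. By Step 1, $s_n$ is bounded away from $0$. Since $\|H_n^{[1]}\|_4^4=o(n)$, Lyapunov's theorem and convergence of types give $ds_n/b_n\to1$.

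Fix $i\le d$, let $m=in$, and put

$$T=\frac{\sqrt m\,(U_m(H)-\theta_n)}{ds_n},\qquad T'=\frac{\sqrt m\,(U_m(H_n)-\theta_n)}{ds_n}.$$

Both are asymptotically standard normal. They coincide outside the event $\mathcal E$ that $X_1,\dots,X_m$ contain an exceptional tuple of $H_n$, and $\mathbb P(\mathcal E)=O(\rho_n)$.

By (22), the distribution function of $T$ is within $O(n^{-r})$ of some $\Psi_\tau$, and $\tau\to\tau^*$ by convergence of types. Lemma 16 applies to $T'$, with $\tau'=\tau_m(H_n)\to\tau^*$. Therefore

$$\mathbb E\,\psi(T-y)=\widetilde\Psi_\tau(y)+O(n^{-r}),\qquad\mathbb E\,\psi(T'-y)=\widetilde\Psi_{\tau'}(y)+O\big(\rho_n(1+|y|)^{-6}\big).$$

The left sides differ by $O(\rho_n)$, so (15) gives $|\tau-\tau'|=O(\rho_n)$. Then (16) improves the comparison to

$$\mathbb E\,\psi(T-y)-\mathbb E\,\psi(T'-y)=O\big(n^{-r}+\rho_n(1+|y|)^{-6}\big).\tag{25}$$

Also $\|T'\|_*=O(1)$, so the second bound of Lemma 9 gives

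$$\mathbb E\,T'^6\,\mathbb I\{\mathcal E\}\le\sum_{1\le|A|\le d}\mathbb E\Big[\mathbb I\{X_A\in\mathcal C_{|A|}\}\ \mathbb E(T'^6\mid X_A)\Big]=O(\rho_n).\tag{26}$$

Let $y\ge2$. Since $T=T'$ outside $\mathcal E$,

$$\mathbb P(T\ge y+1,\ \mathcal E)\le\mathbb E\,\psi(T-y)-\mathbb E\,\psi(T'-y)+\mathbb P(T'>y-1,\ \mathcal E).$$

By (25) and (26), the right side is $O(n^{-r}+\rho_ny^{-6})$. The left tail is treated in the same way, using $1-\psi(\,\cdot+y)$. With (26) once more, we conclude that

$$\mathbb P(|T-T'|>3y)=O(n^{-r}+\rho_ny^{-6}).\tag{27}$$

*Step 4: conclusion.* We have $T-T'=\sqrt m\,U_m(H-H_n)/(ds_n)$, and (27) holds for $m=n,2n,\dots,dn$. Apply Lemma 5(c) to the kernel $H-H_n$. For a large enough constant $C_2$,

$$\mathbb P\big(M_{n,1}(H-H_n)>C_2y\big)=O(n^{-r}+\rho_ny^{-6}).$$

Next apply Lemma 5(b) and the second part of Lemma 12 to $H_n-\theta_n$. This gives

$$\mathbb P\big(M_{n,1}(H_n-\theta_n)>C_2y\big)=O(\rho_ny^{-6}).$$

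Hence there is $C_3\ge1$ such that, for all $y\ge2$ and all large $n$,

$$\mathbb P\big(M_{n,1}(H-\theta_n)>C_3y\big)\le C_3\,(n^{-r}+\rho_ny^{-6}).$$

For fixed $y$ the right side is admissible and tends to $0$. By (12),

$$\pi_n\le C_4\,(y^4n^{-r}+y^{-2}\rho_n)\qquad\text{for }n\ge n_0(y),$$

where $C_4$ does not depend on $y$. Fix $y$ so large that $C_4y^{-2}\le1/2$. Then, for a suitable $C_5$ and all $n\ge d$,

$$\pi_n+n^{-r}\le C_5\,n^{-r}+\tfrac12\rho_n .$$

The right side is admissible, so it majorizes $\rho_n$. Thus $\pi_n\le\rho_n\le2C_5n^{-r}$, which completes the proof of Theorem 1. □
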